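\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\oT}{\overline{\Theta}}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The critical stepsize for convergence of proximal subgradient methods in each dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
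\maketitle

\begin{abstract}
The iterates of subgradient and proximal subgradient methods for convex minimization converge when the stepsizes $\alpha_k$ are square summable but not summable. We show that square summability is not necessary in finite dimension, and we determine the critical exponent that replaces it. Let $d\ge3$ and $q=1+2/\lfloor (d-1)^2/4\rfloor$. If $\sum_k k^{q-1}\alpha_k^{2q}$ converges with a power of $\log\log k$ to spare, then the iterates converge for every solvable convex problem in $\R^d$ with bounded subgradients. This remains true with $\epsilon$-subgradients and inexact proximal steps. If the series diverges and the stepsizes decay regularly, then even the exact subgradient method can fail to converge on a Lipschitz convex function. In particular, the stepsizes $k^{-1/2}(\log k)^{-\beta}$, $\beta\geq0$, guarantee convergence in $\R^d$ if and only if $\beta>1/(2q)$.
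\end{abstract}

\medskip
\noindent{\small{\bf AMS Classification (2020):} 90C25, 65K05, 52A20, 52A41.}

\section{Introduction}

Let $f,g:\R^d\to\left]-\infty,\infty\right]$ be convex functions and let $C\subseteq\R^d$ be closed and convex. We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in C}\ f(x)+g(x),
\end{equation}
and ask which stepsizes $(\alpha_k)$ make the iterates of a subgradient-type method converge.

Two classical conditions frame the question. If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, the best value found by the \emph{subgradient method} tends to the optimal value. The iterates also approach the solution set when that set is bounded \cite{Polyak,Shor}, but they may slide along it forever. The usual way to exclude this is to require $\sum_k\alpha_k^2<\infty$, which makes the sequence quasi-Fej\'er convergent; see Correa and Lemar\'echal \cite{CL} and Alber, Iusem and Solodov \cite{AIS}.

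Bello Cruz \cite{Bello} extended this analysis to the \emph{proximal subgradient method}. D\'iaz Mill\'an and Pent\'on Machado \cite{DP}, whose paper is our starting point, extended it to two \emph{inexact proximal $\epsilon$-subgradient methods} (P$\epsilon$-SMs). Their Theorem 2 gives an estimate for the values under the first condition, and convergence of the iterates under the second. The same two regimes are used in recent work \cite{RA}. The stepsizes of order $1/\sqrt k$, which give the optimal rate for the values, satisfy the first condition and not the second.

These arguments do not use the dimension. For descent methods, finite dimension is known to help: convex gradient curves and proximal gradient sequences have finite length \cite{MP,DDDL,BD}. In the other direction, Bolte and Pauwels \cite{BP} used nested convex sets in the plane to make several classical methods fail to converge. Neither line of work covers subgradient steps, which oscillate across the solution set. We know of no earlier condition, weaker than square summability, that guarantees convergence for all convex functions in some dimension $d\ge3$.

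In this paper we find the critical exponent in every dimension $d\ge3$. Put
\begin{equation}\label{eq:exponents}
\nu_d=\left\lfloor\frac{(d-1)^2}{4}\right\rfloor,\qquad p=1+\frac{\nu_d}{2},\qquad q=1+\frac{2}{\nu_d},
\end{equation}
so that $1/p+1/q=1$. Convergence is governed by the series
\begin{equation}\label{eq:series}
\sum_k k^{q-1}\alpha_k^{2q}=\sum_k\frac{(\sqrt k\,\alpha_k)^{2q}}{k}.
\end{equation}
We prove that the inexact P$\epsilon$-SM converges if \eqref{eq:series} stays finite when its terms are multiplied by a suitable power of $\log\log k$ (Theorem \ref{th:conv}). For every regularly decaying sequence with \eqref{eq:series} infinite, we construct a Lipschitz convex function on which the exact, unconstrained subgradient method does not converge (Theorem \ref{th:div}). For $\alpha_k=k^{-1/2}(\log k)^{-\beta}$ the two results give an exact criterion, namely $\beta>\beta_d:=\nu_d/(2\nu_d+4)$:
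\[
\begin{array}{c|cccccc}
d&3&4&5&6&7&\to\infty\\ \hline
\beta_d&1/6&1/4&1/3&3/8&9/22&1/2
\end{array}
\]
Square summability corresponds to $\beta>1/2$, the limit of these conditions.

The exponent has a geometric origin. Let $m\le d-1$ be the codimension of the solution set. After projection and rescaling, the level sets of the objective form an increasing family of convex bodies in $\R^m$. The iterates can drift along the solution set only at scales where these bodies change shape. Nested bodies of comparable size can change by a relative amount $\theta$ about $\theta^{-(m+1)/2}$ times. However, the bodies may also expand at different rates in different directions, and each expansion makes room for new changes. We show that the number of changes that matter is $\theta^{-1-\lfloor m^2/4\rfloor/2}$, up to logarithms.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:alg} states the method and its basic inequalities. Section \ref{sec:nested} proves the counting theorem for nested convex sets. Convergence is proved in Section \ref{sec:conv} and its failure in Section \ref{sec:div}. Section \ref{sec:concl} contains conclusions, and one matrix estimate is left to the Appendix.

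\section{Preliminaries}\label{sec:prelim}

We write $\inpr{\cdot}{\cdot}$, $\norm{\cdot}$ and $\BB$ for the Euclidean inner product, norm and closed unit ball, and $P_C$ for the projection onto $C$. The solution set and optimal value of \eqref{eq:problem} are $S^\star$ and $s^\star$. A \emph{convex body} is a compact convex set with non-empty interior. A \emph{dyadic number} is an integer power of two. Throughout, $d\ge3$ and $p,q$ are given by \eqref{eq:exponents}.

\begin{definition}
For a convex function $h$ and $\epsilon\ge0$, the set $\partial_\epsilon h(x)$ of $\epsilon$-subgradients at $x\in\dom h$ consists of the vectors $v$ with $h(x')\ge h(x)+\inpr{v}{x'-x}-\epsilon$ for all $x'$.
\end{definition}

\begin{proposition}\label{prop:facts}
The following statements hold.
\begin{itemize}
\item[(i)] If $L\subset\R^m$ is a convex body with centroid $o$, then $L-L\subseteq(m+1)(L-o)$.
\item[(ii)] Every norm on $\R^m$ is within a factor $\sqrt m$ of a norm given by an inner product.
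\item[(iii)] If $a_j>0$, $\sum_ja_j=\infty$ and $A_j=\sum_{i\le j}a_i$, then $\sum_ja_j/A_j=\infty$ and $\sum_ja_j/A_j^p<\infty$.
\item[(iv)] Let $B$ be symmetric positive definite, $b\in\R^m$, and $Z\subset\R^m$ non-empty, compact and convex. There is a differentiable convex function $\varphi$ with $\varphi(0)=0$ such that $\nabla\varphi(y)\in Z$ for all $y$, and $\nabla\varphi(y)=By+b$ whenever $By+b\in Z$.
\end{itemize}
\end{proposition}

\begin{proof}
Items (i) and (ii) are theorems of Minkowski and John \cite{Schneider}, and (iii) is the Abel--Dini theorem \cite[\S39]{Knopp}. For (iv), subtract a constant from $y\mapsto\max_{v\in Z}\{\inpr{v}{y}-\frac12\inpr{B^{-1}(v-b)}{v-b}\}$, whose gradient is the unique maximizer.
\end{proof}

\section{An inexact P$\epsilon$-SM}\label{sec:alg}

We study one scheme that covers both error criteria of \cite{DP}.

\medskip
\noindent\fbox{\parbox{15cm}{
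\begin{algorithm}\label{alg}
Choose $x^1\in C$, a non-increasing sequence $\alpha_k>0$ and tolerances $\epsilon_k\ge0$. For $k=1,2,\dots$
\begin{enumerate}
\item Take $u^k\in\partial_{\epsilon_k}f(x^k)$.
\item Take a point $\overline x^k$ and $\overline w^k\in\partial_{\epsilon_k}g(\overline x^k)$.
\item Set $x^{k+1}=P_C\big(x^k-\alpha_k(u^k+\overline w^k)\big)$.
\end{enumerate}
\end{algorithm}}}
\medskip

Our standing assumptions on Algorithm \ref{alg} are:
\begin{enumerate}
\item[(A.1)] $f$ and $g$ are proper, closed and convex, $C\subseteq\operatorname{int}(\dom f\cap\dom g)$, and $S^\star\ne\emptyset$;
\item[(A.2)] the numbers $\norm{u^k}$, $\norm{\overline w^k}$, $\dist(0,\partial g(x^k))$ and $\norm{\overline x^k-x^k}/\alpha_k$ are at most a constant $c$;
\item[(A.3)] $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\epsilon_k<\infty$.
\end{enumerate}

The first three bounds in A.2 are also assumed in \cite{DP}. To compare the methods, put $y^k=x^k-\alpha_ku^k$. The absolute criterion of \cite{DP} asks for $\overline w^k\in\partial g(\overline x^k)$ and $\norm{\alpha_k\overline w^k+\overline x^k-y^k}\le r_k$, with $\sum_kr_k^2<\infty$. When $r_k\le\alpha_k$, the last bound in A.2 follows. When $r_k>\alpha_k$, the vector $\overline w^k$ is an $\OO(r_k)$-subgradient of $g$ at $x^k$. We may then replace $\overline x^k$ by $x^k$, which adds $\OO(r_k^2)$ to $\alpha_k\epsilon_k$. So this criterion is covered in full.

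The relative criterion asks, for a fixed $\sigma\in[0,1[$, that $\overline w^k\in\partial_{\overline\epsilon_k}g(\overline x^k)$ and
\[
\norm{\alpha_k\overline w^k+\overline x^k-y^k}^2+2\alpha_k\overline\epsilon_k\le\sigma^2\norm{\overline x^k-y^k}^2.
\]
It gives $\norm{\overline x^k-y^k}\le c\alpha_k/(1-\sigma)$. Hence it is covered for every $\sigma$, provided that $\sum_k\alpha_k\overline\epsilon_k<\infty$.

This proviso cannot be dropped. On $\R$, take $f(x)=-x$ and $g(x)=x+\dist(x,[-1,1])$. For $|x^k|\le1$ and $\alpha_k\le1$, the criterion allows $\overline x^k=x^k$, $\overline w^k=1\mp\sigma^2\alpha_k/5$ and $\overline\epsilon_k=2\sigma^2\alpha_k/5$. Then $x^{k+1}=x^k\pm\sigma^2\alpha_k^2/5$, and the iterates can oscillate whenever $\sigma>0$ and $\sum_k\alpha_k^2=\infty$.

From now on we translate the origin so that $0\in\ri S^\star$.

\begin{lemma}\label{lem:basic}
There are closed convex functions $h_1,h_2,h_3\ge0$ that vanish on $S^\star$, are Lipschitz near $0$, and whose sum $h$ equals $f+g-s^\star$ on $C$, with the following properties. Put $x_1^k=x^k$, $x_2^k=\overline x^k$ and $x_3^k=x^{k+1}$. For some $c_1>0$ we have $\norm{x_i^k-x^k}\le c_1\alpha_k$ and, for every $x\in\R^d$,
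\begin{equation}\label{eq:basic}
\tfrac12\norm{x^{k+1}-x}^2\le\tfrac12\norm{x^k-x}^2+\alpha_k\big(h(x)-h(x^k)+c_1\alpha_k+3\epsilon_k\big).
\end{equation}
Moreover, if $\Psi$ is differentiable, $\nabla\Psi$ is affine on $[x^k,x^{k+1}]$, and $\hat x^k=(x^k+x^{k+1})/2$, then
\begin{equation}\label{eq:midpoint}
\Psi(x^{k+1})-\Psi(x^k)\le\alpha_k\sum_{i=1}^3\Big(h_i\big(x_i^k-\nabla\Psi(\hat x^k)\big)-h_i(x_i^k)+\epsilon_k\Big).
\end{equation}
\end{lemma}

\begin{proof}
By A.1 there are $u^\star\in\partial f(0)$, $w^\star\in\partial g(0)$ and a normal $n^\star$ to $C$ at $0$ with $u^\star+w^\star+n^\star=0$. Define
\[
h_1=f-f(0)-\inpr{u^\star}{\cdot},\quad h_2=g-g(0)-\inpr{w^\star}{\cdot},\quad h_3=(2c+\norm{n^\star})\dist(\cdot,C)-\inpr{n^\star}{\cdot}.
\]
These functions are non-negative and their sum is $f+g-s^\star$ on $C$, so each vanishes on $S^\star$.

Step 3 reads $x^{k+1}=x^k-\alpha_k(u^k+\overline w^k+n^k)$, where $n^k$ is normal to $C$ at $x^{k+1}$ and $\norm{n^k}\le2c$. Thus $x^{k+1}=x^k-\alpha_k\sum_iv_i^k$ with bounded vectors $v_i^k\in\partial_{\epsilon_k}h_i(x_i^k)$. By A.2 we have $h_i(x^k)\le h_i(x_i^k)+\OO(\alpha_k)$, and therefore
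\[
\inpr{v_i^k}{x-x^k}\le h_i(x)-h_i(x^k)+\OO(\alpha_k)+\epsilon_k.
\]
Expanding the square gives \eqref{eq:basic}. The left side of \eqref{eq:midpoint} equals $-\alpha_k\sum_i\inpr{v_i^k}{\nabla\Psi(\hat x^k)}$, so \eqref{eq:midpoint} follows from the $\epsilon$-subgradient inequalities.
\end{proof}

The classical analysis sums the term $c_1\alpha_k^2$ in \eqref{eq:basic}. We will cancel most of this term by applying \eqref{eq:midpoint} to the squared distance minus a quadratic form adapted to the current scale. The next section provides these forms.

\section{Nested convex sets and symmetric maps}\label{sec:nested}

Fix integers $m,\kappa\ge1$ and a number $N\ge3$. Let $D_0\subseteq\dots\subseteq D_T$ be origin-symmetric convex bodies in $\R^m$ with $D_{n+1}\subseteq ND_n$. We write $\norm{\cdot}_n$ for the norm with unit ball $D_n$; it decreases with $n$. For $s=1,\dots,\kappa$, let $L_0^s\subseteq\dots\subseteq L_T^s$ be compact convex sets with $0\in L_n^s\subseteq D_n$. In this section the constants in $\OO$ depend only on $m$, and $\Ot$ also hides a factor $(\kappa\log N)^{\OO(1)}$.

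\begin{definition}
An index $n<T$ is $\theta$-admissible if there is a symmetric positive definite matrix $B$ such that
\begin{equation}\label{eq:adm}
BL_{n+1}^s\subseteq L_n^s+\theta D_n\quad(s=1,\dots,\kappa),\qquad(\Id-B)D_0\subseteq\theta D_n.
\end{equation}
\end{definition}

\begin{theorem}\label{th:count}
For $\theta\in[1/N,1]$, the number of indices that are not $\theta$-admissible is $\Ot\big(\theta^{-1-\lfloor m^2/4\rfloor/2}\big)$.
\end{theorem}

The proof occupies the rest of the section.

\subsection{Matrices of low rank}

The next lemma adapts the method of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}, who approximate a convex body by means of a net placed outside it.

\begin{lemma}\label{lem:matrix}
Let $\epsilon\in\left]0,1\right]$ and let $M$ be a square matrix of rank at most $k\le m+1$. Suppose that $|M_{tu}|\le1$ for all $t,u$, that $|M_{tt}|\le\epsilon$, and that $M_{tu}\le\epsilon$ for $u<t$. Then the indices can be split into $\OO(\epsilon^{-e/2}\log^2(2/\epsilon))$ classes such that $|M_{tu}|=\OO(\epsilon)$ for $t,u$ in the same class. Here $e=0$ if $k=1$, and $e=k$ if $k\ge2$. If $k\ge2$ and $M_{tu}\le\epsilon$ for all $t,u$, one can take $e=k-2$.
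\end{lemma}

\begin{proof}
Expand the columns in a basis of columns of maximal volume. This gives $M_{tu}=\inpr{a_t}{b_u}$ with $a_t,b_u\in[-1,1]^k$. The indices with $\norm{a_t}\le\epsilon$ form an acceptable class, and so do those with $\norm{b_t}\le\epsilon$. Split the others into $\OO(\log^2(2/\epsilon))$ groups with $\gamma\le\norm{a_t}<2\gamma$ and $\gamma'\le\norm{b_t}<2\gamma'$. A group is acceptable unless $\epsilon/(\gamma\gamma')$ is smaller than a small constant. This cannot happen if $k=1$.

In a remaining group, normalize $a_t$ and $b_t$, and replace $\epsilon$ by $\epsilon/(\gamma\gamma')\ge\epsilon/k$. After splitting into $\OO(1)$ parts, the $b_t$ lie in a small spherical cap. Rotate, and rescale each vector by a factor between two constants, so that $b_t=(1,y_t)$ with $y_t\in\R^{k-1}$ and $\norm{y_t}\le1/4$. Since $a_t$ is almost orthogonal to $b_t$, we may likewise assume that its last $k-1$ coordinates form a unit vector $g_t$. Subtracting $M_{tt}=\OO(\epsilon)$ from row $t$, we are reduced to
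\[
M_{tu}=\inpr{g_t}{y_u-y_t}.
\]

Take a $\sqrt\epsilon$-net of the unit sphere of $\R^{k-1}$ with $\OO(\epsilon^{-(k-2)/2})$ points. Assign to $t$ a net point $\omega$ nearest to the direction of $y_t+g_t$. Then $\inpr{g_t}{\omega}\ge1/2$, and there is $\rho_t=\OO(1)$ with
\[
\rho_t\omega=y_t+g_t+z_t,\qquad z_t\perp g_t,\qquad\norm{z_t}=\OO(\sqrt\epsilon).
\]
For $t,u$ assigned to the same $\omega$, substitution gives
\begin{equation}\label{eq:dudley}
M_{tu}=(\rho_u-\rho_t)\inpr{g_t}{\omega}+\tfrac12\norm{g_t-g_u}^2-\inpr{g_t-g_u}{z_u}.
\end{equation}
Classify the indices by $\omega$ and $\lfloor\rho_t/\epsilon\rfloor$, which gives $\OO(\epsilon^{-k/2})$ classes. For $u<t$ in one class, \eqref{eq:dudley} and $M_{tu}\le\OO(\epsilon)$ imply $\norm{g_t-g_u}^2=\OO(\epsilon)$. Then \eqref{eq:dudley} bounds both $|M_{tu}|$ and $|M_{ut}|$ by $\OO(\epsilon)$.

If $M_{tu}\le\OO(\epsilon)$ for all $t,u$, then \eqref{eq:dudley} gives $\rho_u-\rho_t\le\OO(\epsilon)$ for all $t,u$ assigned to $\omega$. So only $\OO(1)$ classes occur for each $\omega$.
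\end{proof}

\subsection{Stages and windows}

We now organize the indices according to the directions in which $D_n$ expands. A \emph{stage of rank $i$} is an integer interval $[a,b]$ together with a linear projection $\pi_i$ of rank $i$, not necessarily orthogonal, such that
\begin{equation}\label{eq:stage}
\norm{\pi_iy}_a\le(3^i-1)\norm{y}_b\qquad\forall y\in\R^m.
\end{equation}
We start from the stage $[0,T]$ with $\pi_0=0$.

Given a stage, put $a_1=a$. While $a_t<b$, let $a_{t+1}$ be the first $n\in\left]a_t,b\right]$ such that $\norm{w}_n\le\frac12\norm{w}_{a_t}$ for all $w\in\ker\pi_i$; put $a_{t+1}=b$ if there is none. The intervals $[a_t,a_{t+1}]$ are the \emph{windows} of the stage, and they have rank $i$. For the $t$-th window, \eqref{eq:stage} gives
\begin{equation}\label{eq:forget}
\norm{y-\pi_iy}_{a_t}\le3^m2^{u-t}\qquad(u\le t,\ y\in D_{a_u}).
\end{equation}

Suppose that $n:=a_{t+1}-1>a_t$. Then there is $w\in\ker\pi_i$ with $\norm{w}_n=1$ and $\norm{w}_{a_t}<2$. Choose a linear functional $\phi$ with $\phi(w)=1$ and $|\phi|\le\norm{\cdot}_n$, and set
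\[
\pi_{i+1}y=\pi_iy+\phi(y-\pi_iy)\,w.
\]
This is a projection of rank $i+1$. It makes $[a_t,n]$ a stage, because $(3^i-1)+2\cdot3^i=3^{i+1}-1$. We repeat the construction in this new stage.

The process ends by rank $m$. Every index $n<T$ equals $a_{t+1}-1$ for exactly one window, to which we say it is \emph{attached}. A window of rank $i$ lies in \emph{ancestor} windows of ranks $0,\dots,i-1$. Their projections satisfy $\operatorname{rank}(\pi_l-\pi_{l'})\le l-l'$ for $l'<l\le i$.

Fix a dyadic $\eta\in[c_m\theta/2,c_m\theta]$, where $c_m\in\left]0,1\right[$ is a small constant chosen in Lemma \ref{lem:good}. Fix also an integer $t_0=\OO(\log N)$ with $3^m2^{1-t_0}\le\eta/2$. The $t$-th window of a stage is \emph{regular} if $t>t_0$ and, for each $n\in[a_t,a_{t+1}[$, there is a symmetric positive semidefinite $S$ with
\begin{equation}\label{eq:sym}
\norm{(S-\pi_i)y}_n\le(\eta/N)\norm{y}_n\qquad\forall y\in\R^m.
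\end{equation}

\begin{lemma}\label{lem:sym}
Every stage has $\OO(\log N)$ windows that are not regular.
\end{lemma}

This lemma is proved in the Appendix.

A \emph{test} on a window $[a',b']$ is a pair $(\ell,y)$ with the following properties for some $s$: the point $y$ lies in $L^s_{b'}$, and $\ell$ is an affine function that is non-positive on $L^s_{a'}$ and $1$-Lipschitz for $\norm{\cdot}_{a'}$. A test on a window is also a test on its ancestors.

We give each window a \emph{label}, by induction on the rank. Let a window of rank $i$ have ancestors with labels $\Theta_0,\dots,\Theta_{i-1}$. Consider the numbers $\Theta>0$ for which every test on the window satisfies
\begin{equation}\label{eq:label}
\ell(\pi_iy)\le\Theta\max\left\{1,\ \max_{l<i}\frac{-\ell(\pi_ly)}{\max\{\Theta_l,\Theta\}}\right\}.
\end{equation}
Since $\ell(0)\le0$, \eqref{eq:stage} shows that $\oT:=4^m$ is such a number. The label $\Theta_i$ of a regular window is the least dyadic $\Theta\in[\eta,\oT]$ satisfying \eqref{eq:label}. Every other window has label $\oT$.

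\begin{lemma}\label{lem:good}
If $c_m$ is small enough and a window $[a',b']$ has label $\eta$, then every $n\in[a',b'[$ is $\theta$-admissible.
\end{lemma}

\begin{proof}
Let $i$ be the rank of the window. For a test $(\ell,y)$ put $z_l=\ell(\pi_ly)/\Theta_l$, $0\le l\le i$. By \eqref{eq:label}, the positive and negative parts satisfy $z_l^+\le1+\sum_{l'<l}z_{l'}^-$. Hence $\sum_l2^{-l}z_l\le2$.

Let $\mu_l$ be weights proportional to $2^{-l}/\Theta_l$ with sum one, and put $B'=\sum_l\mu_l\pi_l$. Since $\Theta_i=\eta$, we get $\mu_l\le2^m\eta/\Theta_l$ and $\ell(B'y)\le2^{m+1}\eta$ for every test. By separation,
\[
B'L^s_{n+1}\subseteq L_n^s+2^{m+1}\eta D_n.
\]

In $B'$, replace $\pi_l$ by the matrix $S$ of \eqref{eq:sym} if the window of rank $l$ is regular, and by $0$ otherwise. Call the result $B$. For $y\in D_{n+1}$ we have $\norm{(B-B')y}_n=\OO(\eta)$. In the regular case this follows from $D_{n+1}\subseteq ND_n$, and in the other case from \eqref{eq:stage} and $\mu_l\le\eta$. Similarly, $\norm{y-B'y}_n=\OO(\eta)$ for $y\in D_0$, by \eqref{eq:forget} with $u=1$ in the regular case and by $\mu_l\le\eta$ in the other. So $B$ satisfies \eqref{eq:adm} with $\theta/2$ if $c_m$ is small. Adding a small multiple of $\Id$ makes it positive definite.
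\end{proof}

\subsection{Counting windows}

For $A\subseteq\{1,\dots,m\}$ define $e_i(A)=0$ if $i\notin A$, and
\[
e_i(A)=\#\big(\{1,\dots,i\}\setminus A\big)+\mathbf 1[i-1\notin A]+\mathbf 1[i=\min A]\qquad\text{if }i\in A.
\]

\begin{lemma}\label{lem:windows}
Consider a stage of rank $i\ge1$ whose windows have ancestors with labels $\Theta_0=\oT,\Theta_1,\dots,\Theta_{i-1}$. Let $\Theta_i\in\left]\eta,\oT\right]$ be dyadic, and put $A_\delta=\{l\le i:\Theta_l\le\delta\}$. The number of windows of the stage with label $\Theta_i$ is
\[
\Ot\Big(\prod_\delta2^{e_i(A_\delta)/2}\Big),
\]
where $\delta$ ranges over the dyadic numbers in $[\eta,\oT[$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sym} we need only count regular windows. Put $\epsilon=\Theta_i/2\ge\eta$. If the $t$-th window is regular with label $\Theta_i$, then some test violates \eqref{eq:label} for $\Theta=\epsilon$. Multiplying its affine function by a number in $]0,1[$, we obtain a test $(\ell_t,y_t)$ with
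\begin{equation}\label{eq:diag}
\ell_t(\pi_iy_t)=\epsilon,\qquad\ell_t(\pi_ly_t)\ge-\max\{\Theta_l,\epsilon\}\quad(l<i).
\end{equation}
At the cost of a factor $\kappa t_0$, we keep only windows whose tests use the same $s$ and whose numbers $t$ are congruent modulo $t_0$. For these windows define the matrices
\[
M^l_{tu}=\ell_t(\pi_ly_u),\qquad0\le l\le i.
\]
By \eqref{eq:stage} and \eqref{eq:diag}, all entries are $\OO(1)$. For $u<t$ we have $y_u\in L^s_{a_{u+1}}$ and $\ell_t(y_u)\le0$, so \eqref{eq:forget} gives
\begin{equation}\label{eq:lower}
M^i_{tu}\le\epsilon/2\qquad(u<t).
\end{equation}
For all $t,u$, the pair $(\ell_t,y_u)$ is a test on every ancestor. Hence \eqref{eq:label} gives, for $l<i$, $\delta>0$ and $K\ge1$,
\begin{equation}\label{eq:inherit}
M^{l'}_{tu}\ge-K\max\{\Theta_{l'},\delta\}\ \ \forall l'<l\quad\Longrightarrow\quad M^l_{tu}\le K\max\{\Theta_l,\delta\}.
\end{equation}

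Call a class of windows \emph{$\delta$-fine} if $|M^l_{tu}|=\OO(\max\{\Theta_l,\delta\})$ for all $l\le i$ and all $t,u$ in the class. The constant will increase only $\OO(1)$ times. The whole set is $\oT$-fine. Let $\delta>\delta'\ge\Theta_i$ be consecutive values in the set $\{\Theta_0,\dots,\Theta_i\}$, and put $A=A_{\delta'}$. We claim that a $\delta$-fine class splits into $\Ot((\delta/\delta')^{e_i(A)/2})$ classes that are $\delta'$-fine.

For $l\notin A$ we have $\Theta_l\ge\delta$, so the required bound on $M^l$ already holds. We treat the elements $l\in A$ in increasing order. Put $M=M^l$ if $l=\min A$, and $M=M^l-M^{l^-}$ if $l^-$ is the element of $A$ preceding $l$. The rank of $M$ is at most $k=l+1$ in the first case and $k=l-l^-$ in the second. On each class obtained so far:
\begin{itemize}
\item $|M_{tu}|=\OO(\delta)$, and $M_{tt}\ge-\OO(\delta')$ by \eqref{eq:diag};
\item if $l<i$, then $M_{tu}\le\OO(\delta')$ for all $t,u$, by \eqref{eq:inherit} with $\delta'$;
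\item if $l=i$, then $M_{tu}\le\OO(\delta')$ for $u\le t$, by \eqref{eq:diag} and \eqref{eq:lower}.
\end{itemize}
Lemma \ref{lem:matrix} splits the class into $\Ot((\delta/\delta')^{e/2})$ classes on which $|M^l_{tu}|=\OO(\delta')$.

We add the exponents $e$. If $i=\min A$, the only one is $i+1=e_i(A)$. Otherwise the first is $\min A-1$, each intermediate one is at most $l-l^--1$, and the last is $i-i^--1+\mathbf 1[i-1\notin A]$. Their sum is at most $e_i(A)$, which proves the claim.

Applying the claim at most $m$ times, we obtain the number of classes stated in the lemma, all of them $\Theta_i$-fine. On such a class, the columns of $M^i$ lie in a space of dimension at most $m+1$ and have maximum norm $\OO(\epsilon)$. By \eqref{eq:diag} and \eqref{eq:lower} they are $\epsilon/2$ apart in this norm. A comparison of volumes shows that the class has $\OO(1)$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:count}]
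By Lemma \ref{lem:good}, a non-admissible index is attached to a window whose label and ancestor labels $\Theta_0,\dots,\Theta_i$ all exceed $\eta$. A regular window of rank $0$ has label $\eta$, since $\ell(0)\le0$. So $\Theta_0=\oT$, and there are $\OO(\log N)$ choices for the window of rank $0$. There are $\Ot(1)$ sequences of labels. For each of them, Lemma \ref{lem:windows} bounds the number of windows by
\begin{equation}\label{eq:product}
\Ot\Big(\prod_\delta2^{\frac12\sum_le_l(A_\delta)}\Big).
\end{equation}

Suppose that $A\subseteq\{1,\dots,m\}$ has $n\ge1$ elements, forming $r$ maximal runs of consecutive integers. The indicator terms in $\sum_le_l(A)$ add up to $r+1$. The other terms count the pairs $l'<l$ with $l'\notin A$ and $l\in A$. Of the $n(m-n)$ pairs with $l'\notin A$ and $l\in A$, at least $r-1$ have $l'>l$, one for each gap between runs. Therefore
\[
\sum_le_l(A)\le n(m-n)+2\le\lfloor m^2/4\rfloor+2.
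\]
The product in \eqref{eq:product} has $\log_2(\oT/\eta)$ factors, and the theorem follows.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Let $Q$ be the orthogonal projection onto $(\operatorname{span}S^\star)^\perp$, and let $m$ be its rank. We group the iterations by the size of the step:
\[
\mathcal K_j=\{k:2^{-j-1}<\alpha_k\le2^{-j}\},\qquad S_j=\sum_{k\in\mathcal K_j}\alpha_k^2.
\]
In this section the constants in $\OO$ may depend on the problem and on the constants in A.2 and A.3. The next lemma replaces the error $\alpha_k^2$ in \eqref{eq:basic} by a small multiple of it.

\begin{lemma}\label{lem:potential}
Assume that $1\le m\le d-1$ and $\sup_jS_j<\infty$, and let $z\in\ri S^\star$. For every sufficiently large dyadic $J$ there are numbers $\theta_j>0$ and functions $\Phi_j$, $J\le j<2J$, with the following properties.
\begin{itemize}
\item[(i)] $\sum_{j=J}^{2J-1}\theta_j^p=\OO((\log J)^{A_0})$, where $A_0\geq0$ depends only on $d$.
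\item[(ii)] For $k\in\mathcal K_j$ we have $|\Phi_j(x^k)|,|\Phi_j(x^{k+1})|\le J^{-2}$, and $\Psi_j=\frac12\norm{\cdot-z}^2-\Phi_j$ satisfies
\begin{equation}\label{eq:potential}
\Psi_j(x^{k+1})-\Psi_j(x^k)\le\OO(\theta_j\alpha_k^2\log J)+3\alpha_k\epsilon_k.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Rescaled level sets.} By \eqref{eq:basic} with $x=0$, we have $\norm{x^k}=\OO(\sqrt J)$ for the iterations in question. So all the points $x_i^k$ lie in $J\BB$. For $\phi\in\{h,h_1,h_2,h_3\}$ define
\[
L_n^\phi=2^nQ\big(\{x\in J\BB:\phi(x)\le2^{-n}\}\big),\qquad L_n=L_n^h,\qquad D_n=L_n-L_n.
\]
Since $\phi$ is convex and $\phi(0)=0$, we have $L_n\subseteq L_n^\phi\subseteq L_{n+1}^\phi\subseteq2L_n^\phi$. Since $h$ is Lipschitz near $0$, there is $c_0>0$ with $c_0Q\BB\subseteq L_n$ for all large $n$.

Put $\Delta=6\log_2J$, $\overline l=\lceil\log_{3/2}J\rceil$ and $K=2+c_1+c_1/c_0$. For a given $j$ write $\rho=2^{-j}$ and $R=\overline lK\rho$, and use the subscripts $\pm$ for $j\pm\Delta$. We need two implications:
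\begin{align}
x\in J\BB,\ \ \phi(x)\le t,\ \ t\ge\rho J^{-6}&\ \Longrightarrow\ Qx\in tL^\phi_+,\label{eq:in}\\
Qx\in tL^\phi_-,\ \ 0\le t\le2R,\ \ \norm{x-Qx-z}\le2c_1\rho&\ \Longrightarrow\ \phi(x)\le t.\label{eq:out}
\end{align}
The first follows by scaling $x$ towards $0$. For the second, write $Qx=\lambda Qx'$ with $x'\in J\BB$, $\phi(x')\le\rho J^6$ and $\lambda=t/(\rho J^6)$. Then $x=\lambda x'+(1-\lambda)z'$ with $z'\in\operatorname{span}S^\star$. As $\lambda J\to0$, the point $z'$ tends to $z$ uniformly when $J\to\infty$. So $z'\in S^\star$ for large $J$, and convexity gives \eqref{eq:out}.

\emph{Choice of $\theta_j$.} Consider the $\OO(\log J)$ increasing families
\[
L_n\qquad\text{and}\qquad(\tau L_n^{h_i})\cap D_n\quad(i=1,2,3,\ \ \tau\in[1/J,1]\text{ dyadic}).
\]
Apply Theorem \ref{th:count} to them, with $N=J^{12}$, along each residue class modulo $2\Delta$ in $[J-\Delta,2J+\Delta]$. Let $\theta_j$ be the least dyadic $\theta\in[1/J,1]$ for which the step from $j-\Delta$ to $j+\Delta$ is $\theta$-admissible, or $1$ if there is none. Each value $\theta>1/J$ is taken at most $\theta^{-p}(\log J)^{A_1}$ times, where $A_1$ depends only on $d$. This proves (i).

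\emph{Construction of $\Phi_j$.} Write $\theta=\theta_j$. If $3(m+1)\overline lK\theta>1$, take $\Phi_j=0$; then \eqref{eq:potential} follows from \eqref{eq:basic} with $x=z$. Otherwise let $B$ be the matrix in \eqref{eq:adm}, let $o$ be the centroid of $L_-$, and put $R'=3(m+1)R\theta\le\rho$ and $b=R'o$. By Proposition \ref{prop:facts}(i),
\begin{equation}\label{eq:absorb}
3R\theta D_-+b\subseteq R'L_-.
\end{equation}
For $l=0,\dots,\overline l$, let $\varphi_l$ be given by Proposition \ref{prop:facts}(iv) with $Z=lK\rho L_-$. Let $\Phi_j$ be the average of the functions $\varphi_l\circ Q$ with weights proportional to $(3/2)^l$. Its gradient lies in $RL_-\subseteq\overline lKJ^{-5}\BB$. Hence $|\Phi_j|\le J^{-2}$ on $J\BB$.

\emph{Estimates for one $l$.} Fix $k\in\mathcal K_j$, and put $H=h(x^k)/\rho$ and $\Psi=\frac12\norm{\cdot-z}^2-\varphi_l\circ Q$. The point $x=z+\nabla\varphi_l(Qx^k)$ has $h(x)\le lK\rho$, by \eqref{eq:out}. Since $\varphi_l$ is convex, the increment of $\Psi$ is at most that of $\frac12\norm{\cdot-x}^2$. So \eqref{eq:basic} gives
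\begin{equation}\label{eq:crude}
\Psi(x^{k+1})-\Psi(x^k)\le\alpha_k\rho\,(lK-H+K)+3\alpha_k\epsilon_k.
\end{equation}

A better bound holds when $lK\ge H+K$. By \eqref{eq:in} and $c_0Q\BB\subseteq L_+$, every $x$ within $c_1\rho$ of $x^k$ then satisfies
\[
Qx\in(lK-1)\rho L_+\subseteq RL_+.
\]
By \eqref{eq:adm} and \eqref{eq:absorb}, $BQx+b\in lK\rho L_-$. Thus $\nabla\Psi(x)=x-z-BQx-b$ on $[x^k,x^{k+1}]$, and \eqref{eq:midpoint} applies. The point $x_i'=x_i^k-\nabla\Psi(\hat x^k)$ satisfies $\norm{x_i'-Qx_i'-z}\le2c_1\rho$ and
\[
Qx_i'=BQx_i^k+(\Id-B)Q(x_i^k-\hat x^k)+b.
\]
Put $t=\min\{R,\max\{h_i(x_i^k),R/J\}\}$, and choose a dyadic $\tau$ with $\tau\le t/R<2\tau$. By \eqref{eq:in} and $Qx_i^k\in RL_+$, we have $Qx_i^k\in(t/\tau)\big((\tau L_+^{h_i})\cap D_+\big)$. Hence \eqref{eq:adm} gives
\[
BQx_i^k\in tL_-^{h_i}+2R\theta D_-,\qquad(\Id-B)Q(x_i^k-\hat x^k)\in R\theta D_-.
\]
By \eqref{eq:absorb} and \eqref{eq:out}, $h_i(x_i')\le t+R'\le h_i(x_i^k)+R/J+R'$. Since $\theta\ge1/J$ and $\rho<2\alpha_k$, \eqref{eq:midpoint} shows that $\Psi$ satisfies \eqref{eq:potential}.

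\emph{Averaging.} It remains to treat $l=0,\dots,l_0$, where $l_0$ is the largest $l\le\overline l$ with $lK<H+K$. For these, $lK-H+K\le K(l-l_0+2)$. An induction on $l_0$ gives
\[
\sum_{l=0}^{l_0}(3/2)^l(l-l_0+2)=2l_0+2.
\]
The weights $(3/2)^l$ add up to at least $J$. So the first terms of \eqref{eq:crude} contribute at most $\alpha_k\rho K(2\overline l+2)/J$ to the average. This proves \eqref{eq:potential}.
\end{proof}

\begin{theorem}\label{th:conv}
For each $d\ge3$ there is $A>0$ with the following property. If \emph{A.1--A.3} hold and
\begin{equation}\label{eq:suff}
\sum_{k\ge3}k^{q-1}\alpha_k^{2q}(\log\log k)^A<\infty,
\end{equation}
then the sequence $(x^k)$ generated by Algorithm \ref{alg} converges to a point of $S^\star$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:basic} with $x=0$ and using A.3 gives $\liminf_kh(x^k)=0$.

Suppose first that $S^\star=\{0\}$, and let $\delta>0$. The function $h$ is bounded away from zero on $C\setminus\delta\BB$. Hence $\liminf_k\norm{x^k}=0$, and for large $k$ inequality \eqref{eq:basic} gives
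\[
\norm{x^{k+1}}^2\le\max\{\norm{x^k}^2,2\delta^2\}+6\alpha_k\epsilon_k.
\]
So $\limsup_k\norm{x^k}^2\le2\delta^2$, and $x^k\to0$.

Now let $m\le d-1$. We claim that $\norm{x^k-z}$ converges for each $z\in\ri S^\star$. If $m=0$, then $z+x_i^k-\hat x^k\in S^\star$ for large $k$, and the claim follows from \eqref{eq:midpoint} with $\Psi=\frac12\norm{\cdot-z}^2$.

Let $m\ge1$, and take $A=q(2+A_0)$. Write $n_j=\#\mathcal K_j$. If $n_j\le2^j$, then $S_j\le2^{-j}$. Otherwise at least half of the indices $k\in\mathcal K_j$ satisfy $k\ge n_j/2>2^{j-1}$. For large $j$, they contribute to \eqref{eq:suff} at least a constant times $(n_j4^{-j})^q(\log j)^A$. Therefore
\[
\sum_{j\ge2}S_j^q(\log j)^A<\infty.
\]
In particular Lemma \ref{lem:potential} applies. Using H\"older's inequality twice, with $J$ running over large dyadic numbers, we get
\begin{align*}
\sum_J\log J\sum_{j=J}^{2J-1}\theta_jS_j
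&\le\OO(1)\sum_J(\log J)^{1+A_0}\Big(\sum_{j=J}^{2J-1}S_j^q\Big)^{1/q}\\
&\le\OO(1)\Big(\sum_J(\log J)^{-p}\Big)^{1/p}\Big(\sum_{j\ge2}S_j^q(\log j)^A\Big)^{1/q}<\infty.
\end{align*}
So the right sides of \eqref{eq:potential} are summable over $k$.

Since $(\alpha_k)$ is monotone, each $\mathcal K_j$ is an interval. Passing from one function $\Psi_j$ to the next therefore costs at most $\sum_J2J\cdot J^{-2}<\infty$ in total. The sequence $\Psi_j(x^k)$, $k\in\mathcal K_j$, is thus bounded below and has summable increases, so it converges. As $\Phi_j(x^k)\to0$, the claim follows.

By density, $\norm{x^k-z}$ converges for every $z\in S^\star$. In particular $(x^k)$ is bounded. Since $\liminf_kh(x^k)=0$, it has an accumulation point $z\in S^\star$, and for this point the limit of $\norm{x^k-z}$ is zero.
\end{proof}

\section{Failure of convergence at the critical exponent}\label{sec:div}

We now show that $q$ cannot be increased, even when $g=0$, $C=\R^d$ and all subgradients are exact.

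\begin{theorem}\label{th:div}
Let $d\ge3$ and $\alpha_k>0$. Suppose that $\sqrt k\,\alpha_k$ is non-increasing, $k\alpha_k$ is non-decreasing, and $\sum_kk^{q-1}\alpha_k^{2q}=\infty$. Then there are a Lipschitz convex function $f:\R^d\to\R$, whose minimizers form a segment, and a bounded sequence with
\[
x^{k+1}=x^k-\alpha_ku^k,\qquad0\ne u^k\in\partial f(x^k),
\]
that does not converge.
\end{theorem}

Write $x=(\tau,y,\xi)\in\R\times\R^r\times\R^s$, where $r-1=\lceil(d-1)/2\rceil$ and $s+1=\lfloor(d-1)/2\rfloor$. Then $(r-1)(s+1)=\nu_d$. The coordinate $\tau$ will oscillate along the solution set. The vector $y$ will jump from $0$ in a chosen direction and return. Each coordinate $\xi_l$ is raised by one such direction and enables another. This lets us use every $(s+1)$-tuple of directions at its own scale, which produces the exponent $(r-1)(s+1)$. If $s=0$, everything involving $\xi$ is omitted.

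\subsection{The function}

Put $\lambda=8(s+2)$, $c_l=(100\lambda)^{-l}$, $\Lambda=(100\lambda)^{s+1}$ and $M=\Lambda^6$. Let $\oa_j=\alpha_{M^j}$ and $E_j=M^j\oa_j^2$. By hypothesis, $(E_j)$ is non-increasing, $\sum_jE_j^q=\infty$, and
\begin{equation}\label{eq:regular}
\Lambda^3\le\oa_{j-1}/\oa_j\le M,\qquad\oa_j/4\le\alpha_k\le\oa_j\quad(M^j\le k\le4M^j).
\end{equation}

The construction proceeds in \emph{rounds} $b=1,2,\dots$, each with a small parameter $\theta_b$. For a small constant $c'=c'(d)$, put $n_b=\lceil c'\theta_b^{-(r-1)/2}\rceil$. We can choose $(s+1)n_b$ unit vectors in $\R^r_+$, with first coordinate at most $1/4$ and mutual inner products at most $1-4\theta_b$. Index them by $\{0,\dots,s\}\times\{1,\dots,n_b\}$.

Round $b$ is an ordered forest with $n_b$ roots, at depth $0$, in which every node of depth less than $s$ has $n_b$ children. If a node $v$ has depth $l$ and is the $i$-th child of its parent, or the $i$-th root, its \emph{direction} $\omega_v$ is the vector with index $(l,i)$. Number the leaves of all rounds consecutively by $j=1,2,\dots$. Let $b(j)$ be the round of leaf $j$, and let $j(v)$ be the last leaf below $v$. A leaf counts as its own ancestor. Round $b$ has at least a constant times $\theta_b^{1-p}$ leaves.

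We now fix the parameters. For a small $\delta>0$ let $t_j=\delta E_j^{q-1}/\sum_{i\le j}E_i^q$. This sequence is non-increasing. By Proposition \ref{prop:facts}(iii), $\sum_jt_jE_j=\infty$ and $\sum_jt_j^p<\infty$. Put $\theta_1=t_1$ and $\theta_b=\max\{t_{j},\theta_{b-1}/2\}$, where $j$ is the first leaf of round $b$.

If $\theta_b=t_j$ with $b\geq2$, then round $b-1$ has at least a constant times $\theta_b^{1-p}$ leaves $i$, each with $t_i\ge\theta_b$. So in every case $\theta_b\le\theta_{b-1}/2+\OO\big(\sum_{b(i)=b-1}t_i^p\big)$. Also $\theta_{b(j)}\ge t_j$ for all $j$. For small $\delta$ we conclude that
\begin{equation}\label{eq:thetas}
\theta_b/2\le\theta_{b+1}\le\theta_b,\qquad\sum_b\theta_b\le\tfrac18,\qquad\sum_j\theta_{b(j)}E_j=\infty.
\end{equation}

Set $U_j=\theta_{b(j)}\oa_j$, $e_j=U_j/\Lambda$ and $R_b=1+\sum_{b'>b}\theta_{b'}$. For a node $v$ of round $b$, put $R_v=R_b+\theta_b$ if $v$ is a root and $R_v=R_b$ otherwise. For $1\le l\le s$, put $a_l(j)=\Lambda^{-n}$ if the ancestor of $j$ at depth $l-1$ is the $n$-th node of that depth, counted over all rounds. Then
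\begin{equation}\label{eq:as}
a_l(j+1)\in\{a_l(j),a_l(j)/\Lambda\},\qquad\Lambda^{-j}\le a_l(j)\le\Lambda^{-b(j)}.
\end{equation}

To a node $v$ of depth $l$, with $j=j(v)$, associate the affine function
\[
\ell_v(\tau,y,\xi)=R_v\inpr{\omega_v}{y}+a_l(j)\xi_l-\lambda a_{l+1}(j)\xi_{l+1}-e_j(3+\sigma_v\tau).
\]
The terms in $\xi_0$ and $\xi_{s+1}$ are omitted. We set $\sigma_v=0$ unless $v$ is a leaf; the leaves receive signs $\sigma_v=\pm1$ at the end of the proof. Finally, let
\begin{gather*}
\psi_l(t)=\sup_j\big(a_l(j)\max\{t,-\lambda t\}-e_j\big)^+,\qquad\psi(\xi)=\sum_{l=1}^s\psi_l(\xi_l),\\
f(\tau,y,\xi)=2\dist(y,\R^r_+)+\max\Big\{\psi(\xi)+\tfrac12\norm{y},\ \sup_v\ell_v(\tau,y,\xi)\Big\}.
\end{gather*}
The function $f$ is convex, Lipschitz and non-negative, and all its slopes in $\xi_l$ are at most $1$ in absolute value. Since $e_j/a_l(j)\to0$, the function $\psi$ vanishes only at $0$. If both signs occur, the set of minimizers of $f$ is therefore $[-3,3]\times\{0\}\times\{0\}$. Directly from the definitions,
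\begin{equation}\label{eq:dominate}
\ell_v(\tau,0,\xi)\le\psi(\xi)\qquad\text{for all }v,\ \xi\text{ and }|\tau|\le1.
\end{equation}

When a leaf $j$ is fixed, we use the normalized coordinates $\zeta_l=a_l(j)\xi_l/U_j$.

\begin{lemma}\label{lem:active}
Fix a leaf $j$. The following statements hold.
\begin{itemize}
\item[(i)] If $|\zeta_l|\ge c_l$, every subgradient of $\psi_l$ at $\xi_l$ has absolute value at least $a_l(j)$. If $|\zeta_l|\le2c_l$, every such subgradient is at most $a_l(j)$.
\item[(ii)] Let $v$ be the ancestor of $j$ at depth $l$. Suppose that $|\tau|\le1$, that $|\zeta_i|\le2c_i$ for all $i$, and that $\zeta_l\ge c_l/4$ if $l\ge1$. If $y=\alpha R_v\omega_v$ with $\alpha\in[\oa_j/4,\oa_j]$, then $f=\ell_v$ at $(\tau,y,\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\chi=\max\{\zeta_l,-\lambda\zeta_l\}$. The $j$-th term in $\psi_l$ is at least $U_j(\chi-1/\Lambda)$, and terms with a smaller coefficient $a_l$ are at most $U_j\chi/\Lambda$. If $|\zeta_l|\ge c_l$, the former is strictly larger. If $|\zeta_l|\le2c_l$, the terms with index $j-n$, $n\geq1$, vanish near $\xi_l$, because $\Lambda^nU_j\chi<\Lambda^{3n-1}U_j\le e_{j-n}$. This proves both assertions.

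(ii) Write $b=b(j)$ and $V=R_b\norm{y}$, and note that $\oa_j/4\le\norm{y}\le2\oa_j$. If $l=0$, then $(R_v-R_b)\norm{y}\ge c_0U_j/4$. If $l\ge1$, then $a_l(j)\xi_l\ge c_lU_j/4$. In both cases
\[
\ell_v-V\ge U_j\big(c_l/4-2\lambda c_{l+1}-4/\Lambda\big)\ge c_lU_j/6.
\]
The proof of (i) gives $\psi(\xi)\le U_j\le\norm{y}/2$, so $\psi(\xi)+\frac12\norm{y}\le V$. It remains to compare $\ell_v$ with $\ell_w$ for $w\ne v$.

Suppose that $j(w)=j-n$ with $n\ge1$, and let $\theta=\theta_{b(j-n)}\ge\theta_b$. Then $R_w-R_b\le(n+1)\theta$. By \eqref{eq:regular} and \eqref{eq:as},
\[
\ell_w-V\le\theta\oa_j\big(2(n+1)+\Lambda^n-\Lambda^{3n-1}\big)<0.
\]

Suppose that $j(w)\ge j$. The terms of $\ell_w$ in $\xi$ then add up to at most $U_j/10$. If $w$ is in round $b$ and $\omega_w\ne\omega_v$, then
\[
R_w\inpr{\omega_w}{y}\le(R_b+\theta_b)(1-4\theta_b)\norm{y}\le V-\tfrac34U_j,
\]
so $\ell_w\le V$. Otherwise, either $w$ is in a later round, or it has the same depth $l\ge1$ as $v$ and a later parent. In both cases $R_w\le R_b$, and each coefficient $a_i$ occurring in $\ell_w$ is at most $a_i(j)/\Lambda$. Hence $\ell_w-V\le U_j/\Lambda\le c_lU_j/6$.
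\end{proof}

\subsection{The iterates}

\begin{proof}[Proof of Theorem \ref{th:div}]
Start from $x^1=0$. We group the iterations into pairs $(k,k+1)$ with $k$ odd, each beginning and ending with $y=0$. We will have $|\tau|\le1$ throughout. Let $\psi'$ be a selection of $\partial\psi$ with $\psi'(0)=0$. By \eqref{eq:dominate},
\[
(0,-u,\psi'(\xi))\in\partial f(\tau,0,\xi)\qquad\text{for all }u\in\R^r_+\text{ with }\norm{u}\le2.
\]
We use two kinds of pairs.

In an \emph{idle pair}, the first step takes $u=(\alpha_{k+1}/\alpha_k)\,\omega_0/2$, where $\omega_0=(1,0,\dots,0)$. It leads to $y=\alpha_{k+1}\omega_0/2$. There $R_v\inpr{\omega_v}{y}\le\norm{y}/2$ for all $v$, so $(0,\omega_0/2,\psi'(\xi))$ is a subgradient of $f$ by \eqref{eq:dominate}. The second step uses this subgradient and returns to $y=0$.

In a \emph{visit} to a node $v$, the first step takes $u=(\alpha_{k+1}/\alpha_k)R_v\omega_v$ and leads to $y=\alpha_{k+1}R_v\omega_v$. The second step uses $\nabla\ell_v$ and returns to $y=0$. This is a subgradient step whenever Lemma \ref{lem:active}(ii) applies. All the subgradients we use are non-zero.

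Fix a large $j_0$. For $j\ge j_0$, the iterations $2M^j<k\le4M^j$ form the \emph{period} of leaf $j$. We divide the period into \emph{cycles} of $s+1$ pairs, numbered $l=0,\dots,s$. Pair $l$ visits the ancestor of $j$ at depth $l$ if, when the pair begins,
\begin{equation}\label{eq:rule}
(l=0\ \text{ or }\ \zeta_l\ge c_l/2)\qquad\text{and}\qquad(l=s\ \text{ or }\ \zeta_{l+1}\le c_{l+1}).
\end{equation}
All other pairs, including those outside complete cycles, are idle.

\emph{The visits are legitimate.} For $M^j<k\le4M^j$, one step changes $\zeta_l$ by at most $a_l(j)/\theta_{b(j)}$. By \eqref{eq:thetas} and \eqref{eq:as}, this is $o(1)$ as $j\to\infty$. We show by induction on $j$ that $|\zeta_l|\le2c_l$ throughout the period.

At the end of the preceding period, $|\xi_l|\le\Lambda^j\oa_{j-1}$; before the first period, $\xi=0$. An idle step moves $\xi_l$ in the direction of $0$ by at most $\alpha_k$, so it preserves this bound. For $M^j<k\le2M^j$, Lemma \ref{lem:active}(i) shows that $|\xi_l|$ decreases by at least $\Lambda^{-j}\oa_j/4$ per step as long as $|\zeta_l|\ge c_l$. Since $4M\Lambda^{2j}<M^j$, we have $|\zeta_l|\le c_l$ when the period begins.

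During the period, $\zeta_l$ can move away from $0$ only in a visit at depth $l-1$, apart from overshooting $0$ by $o(1)$. Such a visit requires $\zeta_l\le c_l$. Hence $|\zeta_l|\le2c_l$ throughout, and by \eqref{eq:rule} Lemma \ref{lem:active}(ii) applies at every visit.

\emph{Most cycles visit the leaf.} Let $1\le l\le s$. Suppose that $l=1$, or that $\zeta_{l-1}\ge c_{l-1}/2$ from some cycle on. By Lemma \ref{lem:active}(i), the decreases of $\xi_l$ in one cycle total at most $2(s+1)a_l(j)\oa_j$. A visit at depth $l-1$ adds at least $\lambda a_l(j)\oa_j/4=2(s+2)a_l(j)\oa_j$. So in each subsequent cycle, either $\zeta_l>c_l$ at some moment or $\xi_l$ increases by at least $2\Lambda^{-j}\oa_j$. After at most $\Lambda^{2j}$ such cycles, $\zeta_l\ge c_l-o(1)$ for the rest of the period.

By induction on $l$, all but $\OO(\Lambda^{2j})$ of the $\lfloor M^j/(s+1)\rfloor$ cycles visit leaf $j$.

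\emph{Oscillation.} The coordinate $\tau$ changes only in visits to leaves. A visit to the leaf $v$ with number $j$ adds $\sigma_v\alpha_{k+1}e_j$ to it. So $\tau$ moves monotonically during the period, by a total $\sigma_v\Delta_j$. The number $\Delta_j$ does not depend on the signs, and it lies between two constant multiples of $M^j\oa_je_j=\theta_{b(j)}E_j/\Lambda$. By \eqref{eq:thetas}, $\Delta_j\to0$ and $\sum_j\Delta_j=\infty$.

Choose the sign $+1$ until $\tau\ge1/2$, then $-1$ until $\tau\le-1/2$, and so on. For large $j_0$ this keeps $|\tau|\le1$. The coordinates $y$ and $\xi$ tend to $0$, and $\tau$ does not converge.
\end{proof}

\begin{corollary}\label{cor}
Let $d\ge3$, $\gamma>0$, $\beta\ge0$ and $\alpha_k=\gamma k^{-1/2}(\log(k+2))^{-\beta}$. Every sequence generated by Algorithm \ref{alg} in $\R^d$ under \emph{A.1--A.3} converges if and only if
\[
\beta>\frac{\lfloor(d-1)^2/4\rfloor}{2\lfloor(d-1)^2/4\rfloor+4}.
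\]
The same criterion holds for the exact subgradient method on Lipschitz convex functions that attain their minimum.
\end{corollary}

\begin{proof}
The condition means that $2q\beta>1$, in which case \eqref{eq:suff} holds for every $A$. If $2q\beta\le1$, the stepsizes satisfy the hypotheses of Theorem \ref{th:div}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the critical exponent for convergence of the iterates of subgradient-type methods in every dimension $d\ge3$. The same exponent applies to the exact subgradient method and to the inexact P$\epsilon$-SM. Splitting the objective, projecting, and allowing a fixed relative residual in the proximal equation do not change it. In contrast, $\epsilon$-subgradients with $\epsilon_k$ of order $\alpha_k$ make square summability necessary already on the line.

The results do not characterize all stepsize sequences. Theorems \ref{th:conv} and \ref{th:div} differ by a power of $\log\log k$, and the second assumes regular decay. Its example also uses particular subgradients at points where $f$ is not differentiable. We do not know whether the factor $(\log\log k)^A$ can be removed, or whether a fixed selection rule, such as the subgradient of least norm, has the same exponent.

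\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{lem:sym}.}
Fix a stage $[a,b]$ with projection $\pi$. By Proposition \ref{prop:facts}(ii), choose inner product norms with $\norm{\cdot}_n\le|\cdot|_n\le\sqrt m\norm{\cdot}_n$. Define symmetric matrices by
\[
\inpr{Fy}{y}=|\pi y|_a^2,\qquad\inpr{G_ny}{y}=|y-\pi y|_n^2.
\]
By \eqref{eq:stage}, the quadratic form of $F+G_n$ is within a constant factor of $\norm{\cdot}_n^2$ for $n\in[a,b]$. If $n$ and $n'$ lie in the $t$-th and $t'$-th windows, with $t<t'$, then
\begin{equation}\label{eq:Gdecay}
G_{n'}\preceq m\,4^{t+1-t'}G_n.
\end{equation}

For $1\le k\le m$, let $\mathcal E_k$ denote the sum of the principal $k\times k$ minors. For $G\succeq0$ with $F+G\succ0$, put
\[
\mu_k(G)=\frac{\partial}{\partial z}\log\mathcal E_k(zF+G)\Big|_{z=1}.
\]

\emph{The function $\mu_k$ is non-increasing in $G$.} This is a known property of hyperbolic and stable polynomials \cite{Garding,MSS}, and we recall the argument. A complex symmetric matrix with positive definite imaginary part has its eigenvalues in the open upper half-plane. By the Gauss--Lucas theorem, applied to its characteristic polynomial, $\mathcal E_k$ does not vanish at such a matrix.

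Thus, for $E\succ0$ and $\operatorname{Im}w>0$, the roots $z_i$ of $z\mapsto\mathcal E_k(zF+G+wE)$ lie in the open lower half-plane. Hence $\mu_k(G+wE)=\sum_i(1-z_i)^{-1}$ has non-positive imaginary part. This function of $w$ is analytic near $0$ and real for real $w$, so its derivative at $0$ is non-positive. The case $E\succeq0$ follows by continuity.

\emph{An index where \eqref{eq:sym} fails forces an increase of some $\mu_k$.} Let $n$ be an index for which no $S$ as in \eqref{eq:sym} exists, and put $H=F+G_n$. Since $H\pi=F$, the matrix
\[
\Pi=H^{1/2}\pi H^{-1/2}=H^{-1/2}FH^{-1/2}
\]
is an orthogonal projection. Use an orthonormal basis in which $H$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_m$. The diagonal part $S$ of $\Pi$ is positive semidefinite and commutes with $H$. So the operator norm of $S-\pi$ for $\norm{\cdot}_n$ is $\OO(\norm{S-\Pi})$. As $\eta\geq c_m/(2N)$, there are $l\le k<l'$ with $\Pi_{ll'}^2\ge N^{-\OO(1)}$.

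Writing $\Pi_U$ for principal submatrices, we have
\[
\mathcal E_k(zF+G_n)=\sum_{\#U=k}\Big(\prod_{i\in U}\lambda_i\Big)\det(z\Pi_U+\Id-\Pi_U).
\]
Each determinant is the generating function of a sum of independent Bernoulli variables. That sum has variance
\[
\operatorname{tr}(\Pi_U-\Pi_U^2)=\sum_{i\in U,\ i'\notin U}\Pi_{ii'}^2.
\]
Therefore $\mathcal E_k(zF+G_n)/\mathcal E_k(H)$ is the generating function of a random variable $X\in\{0,\dots,k\}$. Its law is a mixture in which $U=\{1,\dots,k\}$ has weight at least $2^{-m}$. Hence $X$ has variance at least $N^{-\OO(1)}$, and it takes two distinct values with probability at least $N^{-\OO(1)}$ each.

By homogeneity, $\mu_k(G_n/\gamma)=\mathbb E[X\gamma^X]/\mathbb E[\gamma^X]\in[0,k]$ for every $\gamma>0$. For a sufficiently large $\gamma=N^{\OO(1)}$, independent of $n$, we obtain
\begin{equation}\label{eq:jump}
\mu_k(G_n/\gamma)\ge\mu_k(\gamma G_n)+\tfrac12.
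\end{equation}

\emph{Conclusion.} Suppose that $n<n'$ are two such indices with the same $k$, and that their windows are at least a large multiple of $\log N$ apart. Then $\gamma G_{n'}\preceq G_n/\gamma$ by \eqref{eq:Gdecay}. Monotonicity and \eqref{eq:jump} give $\mu_k(\gamma G_{n'})\ge\mu_k(\gamma G_n)+1/2$. As $\mu_k$ takes values in $[0,m]$, a chain of such indices has at most $2m+1$ terms. So only $\OO(\log N)$ windows contain an index where \eqref{eq:sym} fails. Adding the first $t_0$ windows completes the proof.\hfill$\square$

\end{document}
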